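# Sharp Lipschitz bounds for parametric low-rank bases in Hilbert spaces: spectral gap, smoothness and topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider compact operators between real Hilbert spaces that depend continuously on $\xi\in[0,1]^p$, with a gap of at least $\gamma$ after the $n$th singular value. The leading singular subspace is known to admit a continuous orthonormal basis. We determine how regular this basis can be made. For fixed $n,p$ and families of unit Hölder norm of order $s\in[1,2]$, its best Lipschitz constant has worst-case order $\gamma^{-\max\{1,\theta/s\}}$ as $\gamma\to0$. Here $\theta=2$ if $n=2$ and $p\ge2$, $\theta=4/3$ if $n\ge3$ and $p\ge4$, and $\theta=1$ otherwise. Thus, the Davis–Kahan rate $\gamma^{-1}$ passes from subspaces to bases exactly when $s\ge\theta$. The same holds for the Proper Orthogonal Decomposition of Hilbert-valued random variables. When $\theta>1$, we also construct matrix families that ReLU networks approximate with $\ell+1$ hidden layers, whereas factorized rank-$n$ surrogates of comparable, large width need $\theta\ell$ layers to be uniformly better than zero.

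## 1 Introduction

A low-rank approximation is stored and used through its factors. The truncated Singular Value Decomposition (SVD) replaces a matrix $A$ with
$$A^n=VU^\top,\qquad U=A^\top V,$$
where the $n$ orthonormal columns of $V$ span the leading left singular subspace. Likewise, the Proper Orthogonal Decomposition (POD) replaces a random vector $X$ with $VV^\top X$. If the $n$th and $(n+1)$th singular values differ, the projector $P=VV^\top$ is unique. The basis $V$ is determined only up to an orthogonal $n\times n$ matrix.

### 1.1 Parameter dependent bases

This freedom matters when the data depend on a parameter $\xi$, since surrogate models often learn the map $\xi\mapsto V(\xi)$ [1, 2]. Franco [1, Theorems 6 and 8] proved that a continuous choice of $V$ exists when the gap never closes and the parameter space is compact and contractible. He deduced that neural networks for the factors can approach the optimal error uniformly. In his conclusions, he proposed studying Lipschitz regularity and its consequences for the complexity of these algorithms.

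His construction uses the triviality of a vector bundle and gives no estimate. If the family is $1$-Lipschitz and the gap is at least $\gamma$, the projector has Lipschitz constant $O(\gamma^{-1})$ [3, 4]. One might hope for the same bound on a well-chosen basis. We show that this fails, and we find the correct bound on $[0,1]^p$. For real families of unit Hölder norm of order $s\in[1,2]$, the worst-case Lipschitz constant of the best basis has the following order (Theorem 4).

| Rank and number of parameters | $\theta$ | Best Lipschitz constant |
|---|---|---|
| $n=2,\ p\ge2$ | $2$ | $\gamma^{-2/s}$ |
| $n\ge3,\ p\ge4$ | $4/3$ | $\gamma^{-\max\{1,\,4/(3s)\}}$ |
| all other cases | $1$ | $\gamma^{-1}$ |

The table also defines $\theta=\theta(n,p)$. The implied constants depend only on $n$ and $p$.

Earlier results on bases cover one parameter, through Kato's parallel transport [5], or normalize the basis against a fixed matrix [6]. The latter can break down when the subspace moves far. With several parameters, transport along rays and the standard curvature estimate for this gauge, cf. [7], give $O(\gamma^{-2})$. We are not aware of a better general upper bound, or of an earlier lower bound beyond $\gamma^{-1}$.

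Our topological arguments build on quantitative homotopy theory. Bounding Lipschitz constants from below by integrating differential forms goes back to Gromov [8]. Theorem 3 adapts to bundles the controlled obstruction theory of Chambers, Dotterrer, Manin and Weinberger [9], with Guth's rounding argument as presented in [10, §1.4]. Manin anticipated extensions of this kind [10, §1.6].

These tools suffice for $s=1$. For $s>1$, the projector can still vary at speed $\gamma^{-1}$, and we must show that it cannot do so on too large a set. Our main new step is to control its curvature through the convexity of the sum of the leading eigenvalues, a classical fact of Fan [11]. We combine this with a determinant bound on curvature, familiar in band theory [12], and with Aleksandrov's idea of measuring the image of a gradient.

### 1.2 Outline of the paper

Section 2 fixes the notation and collects the tools. Section 3 contains the examples, two constructions of bases, and the sharp bounds for SVD and POD. Section 4 treats neural network surrogates, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

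## 2 Preliminaries and notation

Throughout, $\Xi=[0,1]^p$ carries the Euclidean metric and has center $\xi_c$. Hilbert spaces are real. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$ and $p$.

**Notation for parametric families.** We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\partial_w$ for the derivative in the direction $w$. For $1<s\le2$, set
$$\|A\|_{(s)}:=\sup_\xi\|A_\xi\|+\operatorname{Lip}(A)+\sup_{\xi\ne\xi'}\frac{\|DA_\xi-DA_{\xi'}\|}{|\xi-\xi'|^{s-1}}.$$
For $s=1$, we drop the last term and do not require differentiability. For $0<\gamma\le1$, let $\mathscr A_s(\gamma)$ consist of all families of compact operators $A_\xi:H_1\to H_2$, between any two Hilbert spaces, such that
$$\|A\|_{(s)}\le1,\qquad\sigma_n(A_\xi)-\sigma_{n+1}(A_\xi)\ge\gamma\quad\forall\xi\in\Xi.$$

**Notation for frames.** A *frame* for a family $P_\xi$ of rank-$n$ orthogonal projectors in $H$ is a family $V(\xi):\mathbb R^n\to H$ with $V^*V=I$ and $VV^*=P$. A frame for $A\in\mathscr A_s(\gamma)$ is a frame for the projector onto its leading $n$-dimensional singular subspace in $H_2$. Since $\Xi$ is contractible, every smooth family of projectors in $\mathbb R^N$ has a smooth frame.

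### 2.1 Perturbation of projectors and polar factors

For a compact self-adjoint operator $S$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its max–min eigenvalues. Its *gap* is $\lambda_n-\lambda_{n+1}$. When the gap is positive, the *leading projector* is the spectral projector of $\lambda_1,\dots,\lambda_n$.

If $S$ has gap at least $\gamma$ and $\|S-S'\|\le\gamma/8$, then $S'$ has gap at least $3\gamma/4$. By the Davis–Kahan theorem [3], their leading projectors satisfy
$$\|P-P'\|\le2\|S-S'\|/\gamma.\tag{1}$$

For injective $Z:\mathbb R^n\to H$, let $\operatorname{pol}(Z):=Z(Z^*Z)^{-1/2}$. This map is smooth, and
$$\|D\operatorname{pol}(Z)\|\le C/\sigma_n(Z).\tag{2}$$
To see this, differentiate the polar decomposition $Z=QB$. One obtains $(I-QQ^*)\dot Q=(I-QQ^*)\dot ZB^{-1}$ and $(Q^*\dot Q)B+B(Q^*\dot Q)=Q^*\dot Z-\dot Z^*Q$. Diagonalizing $B$ gives (2).

The next lemma reduces all upper bounds to smooth symmetric matrices.

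**Lemma 2.1.** *Let $A\in\mathscr A_s(\gamma)$ and $K:=\gamma^{1-2/s}\ge1$. There is a smooth family $S_\xi$ of symmetric matrices, of some finite size, with gap at least $\gamma/2$ and*
$$\|DS\|\le C,\qquad\|D^2S\|\le CK,$$
*with the following property. If $W$ is a Lipschitz frame for the leading projector of $S$, then $A$ has a frame $V$ with $\operatorname{Lip}(V)\le C(\gamma^{-1}+\operatorname{Lip}(W))$.*

*Proof.* See Appendix A. ∎

### 2.2 Characteristic forms and maps into the rotation group

Let $P$ be a smooth family of rank-$n$ projectors in $\mathbb R^N$. Orient its range, and let $\mathcal F\to\Xi$ be the principal $SO(n)$-bundle of positive orthonormal bases $V$. It carries the connection and curvature forms
$$\Gamma=V^\top dV,\qquad\Omega=d\Gamma+\Gamma\wedge\Gamma=V^\top(dP\wedge dP)V.$$
We use two classical results.

**(T1)** Let $f$ be an invariant homogeneous polynomial of degree $m\ge1$ on $\mathfrak{so}(n)$. Then $f(\Omega)$ descends to a closed $2m$-form $\omega_f$ on $\Xi$. There is a $(2m-1)$-form $T_f$ on $\mathcal F$, given by a universal polynomial in $\Gamma$ and $\Omega$, with $dT_f=f(\Omega)$. On every fiber, $T_f$ restricts to the same closed bi-invariant form $\tau_f$ on $SO(n)$ [15].

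**(T2)** For $j\ge1$, the group $\pi_j(SO(n))$ is finitely generated and abelian. It is finite if $j$ is even, or if $j=1$ and $n\ge3$. For $j=2m-1$, every homomorphism $\pi_j(SO(n))\to\mathbb R$ has the form $[G]\mapsto\int_{S^j}G^*\tau_f$ for some $f$ of degree $m$. This last fact holds because the $\tau_f$ generate the real cohomology ring [16, Chapter VI] and the real Hurewicz map is injective [17, Appendix].

For each $1\le j<p$, fix a splitting of $\pi_j(SO(n))$ as $\mathbb Z^{r_j}$ plus a finite group. For each integer coordinate, fix a polynomial as in (T2), and call the resulting finite list $\mathscr I$. If $n\ge3$, the degrees in $\mathscr I$ satisfy $4\le2m\le p$. The formula for $\Omega$ gives
$$|\omega_f(w_1,\dots,w_{2m})|\le C\prod_{i=1}^{2m}\|\partial_{w_i}P\|_{\rm HS}\qquad\forall f\in\mathscr I.\tag{3}$$

We freely use Stokes' theorem for pull-backs of smooth forms by Lipschitz maps. We also need a standard consequence of compactness.

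**Lemma 2.2.** *Let $e=[0,1]^{j+1}$ with $j\ge1$. For every $L$ there is $L'=L'(L,j,n)$ such that each null-homotopic $L$-Lipschitz map $\partial e\to SO(n)$ has an $L'$-Lipschitz extension $e\to SO(n)$.*

*Proof.* See Appendix A. ∎

## 3 Lipschitz regularity of parametric bases

We start with two examples. The first is an avoided crossing. For $\gamma\le1/10$ and $t=\xi_1-1/2$, let
$$A_\xi=\frac14I_{n-1}\oplus\frac1{10}\begin{bmatrix}1+t&5\gamma\\5\gamma&1-t\end{bmatrix}.\tag{4}$$
The last block has eigenvalues $(1\pm\sqrt{t^2+25\gamma^2})/10$, so $A\in\mathscr A_s(\gamma)$ for every $s\in[1,2]$. Its leading eigenvector turns by $\pi/8$ between $t=0$ and $t=5\gamma$. Since $\operatorname{Lip}(VV^\top)\le2\operatorname{Lip}(V)$, every frame for $A$ has $\operatorname{Lip}(V)\ge c/\gamma$.

In the second example, the basis must vary much faster than the subspace. Set $q=2$ if $n=2$, and $q=4$ if $n\ge3$. Assume $p\ge q$, so that $\theta=q/(q-1)$. With $\mu=dR\,R^\top$, define a closed right-invariant $(q-1)$-form on $O(n)$ by
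$$\tau=\mu_{21}\quad(n=2),\qquad\tau=\operatorname{Tr}(\mu\wedge\mu\wedge\mu)\quad(n\ge3).$$
Let $G:S^{q-1}\to SO(n)$ be the identification $S^1=SO(2)$ in the first case, and the double cover $S^3\to SO(3)\subseteq SO(n)$ in the second. Since $\tau$ restricts to a nonzero invariant volume form on the image,
$$\nu:=\int_{S^{q-1}}G^*\tau\ne0.$$

Fix a smooth function $\psi$ equal to $0$ on $[0,1/8]$ and to $\pi/2$ on $[1/4,\infty)$. For $x\in\mathbb R^q$, put
$$W(x)=\begin{bmatrix}\cos\psi(|x|)\,I_n\\ \sin\psi(|x|)\,G(x/|x|)\end{bmatrix},\qquad E=\begin{bmatrix}0\\I_n\end{bmatrix}.$$
The projector $WW^\top$ is smooth and equals $EE^\top$ for $|x|\ge1/4$. Center a copy of it in each unit cube of the lattice $\mathbb Z^q$ to obtain a smooth periodic projector $P^{\rm per}$. For integers $k\ge1$, define
$$P^{(k)}_\xi:=P^{\rm per}(k\xi_1,\dots,k\xi_q).\tag{5}$$
Then $\|P^{(k)}\|_{(s)}\le Ck^s$ for all $s\in[1,2]$. On the face $\Xi_q:=[0,1]^q\times\{0\}$, this family has $k^q$ identical twists. Any basis must record their sum on the boundary of that face.

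**Lemma 3.1.** *Let $V:\Xi\to\mathbb R^{2n\times n}$ be Lipschitz, with $P^{(k)}V$ of rank $n$ everywhere. Then $E^\top V$ is invertible on $\partial\Xi_q$, and*
$$\int_{\partial\Xi_q}\operatorname{pol}(E^\top V)^*\tau=\nu k^q.$$

*Proof.* Remove from $\Xi_q$ the $k^q$ open balls of radius $1/(4k)$ carrying the twists. On the remaining set, $P^{(k)}=EE^\top$, so $E^\top V$ is invertible.

Consider one closed ball, and rescale $W$ and $G$ accordingly. The matrix $W^\top V$ is invertible throughout the ball. On its boundary, $W=EG$, and hence
$$\operatorname{pol}(E^\top V)=G\operatorname{pol}(W^\top V).$$
The last factor extends over the ball, so it is Lipschitz homotopic to a constant. By right invariance, the integral of $\operatorname{pol}(E^\top V)^*\tau$ over this sphere is $\nu$. Stokes' theorem on the perforated cube gives the claim. ∎

### 3.1 General results

Lemma 3.1 yields a lower bound that also covers approximate factors, orthonormal or not.

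**Theorem 1 (Lower bound).** *Assume $\theta>1$ and let $0<\kappa\le1$. Let $U,V:\Xi\to\mathbb R^{2n\times n}$, with $U$ bounded and $V$ Lipschitz, satisfy*
$$\|P^{(k)}_\xi-V(\xi)U(\xi)^\top\|\le1-\kappa\qquad\forall\xi\in\Xi.$$
*Then $\operatorname{Lip}(V)\,\sup_\xi\|U(\xi)\|\ge c\,\kappa\,k^\theta$. In particular, every frame for $P^{(k)}$ has Lipschitz constant at least $ck^\theta$.*

*Proof.* If $y$ is a unit vector in the range of $P^{(k)}$, transposing the hypothesis gives $|UV^\top y|\ge\kappa$. Therefore
$$\sigma_n(P^{(k)}V)\ge\sigma:=\kappa/\sup\|U\|.$$
By (2), $\operatorname{pol}(E^\top V)$ has Lipschitz constant at most $C\operatorname{Lip}(V)/\sigma$ on each facet of $\Xi_q$. Lemma 3.1 now gives
$$|\nu|k^q\le C\big(\operatorname{Lip}(V)/\sigma\big)^{q-1}.$$
For the last statement, take $U=V$ and $\kappa=1$. ∎

We turn to upper bounds. The key observation is that a fast change of the leading projector requires a large Hessian of a convex function whose gradient is bounded.

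**Lemma 3.2.** *Let $S_\xi$ be a smooth family of symmetric matrices with gap at least $\gamma$ and leading projector $P$. Assume $\|DS\|\le M_1$ and $\|D^2S\|\le M_2$, with $M_1>0$. Put $b:=n(3M_1+M_2)$ and*
$$g(\xi):=\sum_{i=1}^n\lambda_i(S_\xi)+\frac b2|\xi-\xi_c|^2.$$
*Then $g$ is smooth and, for all $w\in\mathbb R^p$,*

- *i) $\|\partial_wP\|_{\rm HS}\le\sqrt{2n}\,M_1|w|/\gamma$;*
- *ii) $|\nabla g(\xi)-b(\xi-\xi_c)|\le nM_1$;*
- *iii) $D^2g(w,w)\ge\gamma\|\partial_wP\|_{\rm HS}^2+3nM_1|w|^2$.*

*Proof.* The gap makes $P$ smooth, and the sum of the leading eigenvalues is $\operatorname{Tr}(PS)$. At a given point, work in an eigenbasis of $S$. Differentiating $P^2=P$ shows that the two diagonal blocks of $\partial_wP$ vanish. Differentiating $PS=SP$ gives
$$(\partial_wS)_{ij}=(\lambda_i-\lambda_j)(\partial_wP)_{ij},\qquad i\le n<j.$$
This proves (i). Since $\operatorname{Tr}(S\,\partial_wP)=0$, we have $\partial_w\operatorname{Tr}(PS)=\operatorname{Tr}(P\,\partial_wS)$, which proves (ii). Finally,
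$$\partial_w^2\operatorname{Tr}(PS)=\operatorname{Tr}(P\,\partial_w^2S)+2\sum_{i\le n<j}(\lambda_i-\lambda_j)(\partial_wP)_{ij}^2\ge-nM_2|w|^2+\gamma\|\partial_wP\|_{\rm HS}^2,$$
and (iii) follows. ∎

Our first construction transports a basis along the gradient lines of $g$. It has an explicit constant and covers, in particular, all affine families of symmetric matrices with a gap.

**Theorem 2 (Transport along the gradient flow).** *Under the assumptions of Lemma 3.2, $P$ has a smooth frame $V$ with*
$$\operatorname{Lip}(V)\le\frac{n\sqrt p\,(3M_1+M_2)}{\gamma}.$$

*Proof.* By Lemma 3.2(ii) and $b/2>nM_1$, the field $-\nabla g$ points strictly inward on every facet of $\Xi$. Its flow $\phi_t:\Xi\to\Xi$ is therefore defined for all $t\ge0$. Set $Q(t,\xi):=P(\phi_t(\xi))$.

**Step 1.** *For all $\xi$ and $w$, we have $|D\phi_t(\xi)w|\le e^{-3nM_1t}|w|$ and*
$$\int_0^\infty\|\partial_tQ\|_{\rm HS}\,\|\partial_wQ\|_{\rm HS}\,dt\le\frac{|\nabla g(\xi)|\,|w|}{2\gamma}.\tag{6}$$

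The vector $w_t=D\phi_t(\xi)w$ solves $\dot w_t=-D^2g(\phi_t(\xi))\,w_t$. Thus, by Lemma 3.2(iii),
$$\frac d{dt}|w_t|^2\le-2\gamma\|\partial_wQ\|_{\rm HS}^2-6nM_1|w_t|^2.$$
This gives the exponential decay, and also
$$\int_0^\infty\|\partial_wQ\|_{\rm HS}^2\,dt\le\frac{|w|^2}{2\gamma}.$$
Since the flow is autonomous, $\partial_tQ(t,\xi)=\partial_vQ(t,\xi)$ for the vector $v=-\nabla g(\xi)$, which does not depend on $t$. Apply the last bound to both $v$ and $w$, and use the Cauchy–Schwarz inequality to get (6).

**Step 2.** *Parallel transport from a sufficiently late time gives the required frame.*

Fix any smooth frame $V_0$ for $P$ and a time $t_*>0$. Solve
$$\partial_tY=[\partial_tQ,Q]\,Y,\qquad Y(t_*,\xi)=V_0(\phi_{t_*}(\xi)).$$
This is Kato's transport [5, §II.4.2], so $Y$ is a smooth frame for $Q$ and $Y^\top\partial_tY=0$. Put $V:=Y(0,\cdot)$.

For any first derivative $\partial$, the identity $QY=Y$ gives
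$$(I-Q)\partial Y=(\partial Q)Y,\qquad\|(\partial Q)Y\|_{\rm HS}=\|\partial Q\|_{\rm HS}/\sqrt2.\tag{7}$$
Differentiating $Y^\top\partial_tY=0$ in the direction $w$, we find
$$\partial_t(Y^\top\partial_wY)=(\partial_tY)^\top\partial_wY-(\partial_wY)^\top\partial_tY.$$
Since $\partial_tY=(I-Q)\partial_tY$, (7) bounds the Hilbert–Schmidt norm of the right-hand side by the integrand in (6). Hence, for $|w|=1$,
$$\|V^\top\partial_wV\|\le\operatorname{Lip}(V_0)\,e^{-3nM_1t_*}+\frac{nM_1+b\sqrt p/2}{2\gamma}.$$
By (7) and Lemma 3.2(i), we also have $\|(I-P)\partial_wV\|\le\sqrt nM_1/\gamma$. Adding the two estimates gives
$$\operatorname{Lip}(V)\le\operatorname{Lip}(V_0)\,e^{-3nM_1t_*}+\frac{n\sqrt p\,(9M_1+M_2)}{4\gamma}.$$
It remains to take $t_*$ large. ∎

Together with Lemma 2.1, Theorem 2 gives the bound $C\gamma^{-2/s}$ for every rank. To improve it when $n\ge3$, we show that only the characteristic forms need to be controlled.

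**Theorem 3 (Frames from bounded primitives).** *Let $P$ be a smooth family of rank-$n$ projectors in $\mathbb R^N$, and let $\Lambda\ge\max\{1,\operatorname{Lip}(P)\}$. Suppose that, for every $f\in\mathscr I$, there is a smooth form $\alpha_f$ with*
$$d\alpha_f=\omega_f,\qquad\sup_\Xi|\alpha_f|\le\Lambda^{2m-1},\qquad m=\deg f.$$
*Then $P$ has a frame with Lipschitz constant at most $C\Lambda$.*

*Proof.* Dilate $\Xi$ to $[0,k]^p$, where $k=\lceil2\sqrt p\,\Lambda\rceil$, and divide it into unit cubes. Now $\operatorname{Lip}(P)\le1/(2\sqrt p)$ and $|\alpha_f|\le1$. It suffices to find a $C$-Lipschitz frame in these coordinates.

On each closed cell $e$, choose a positive basis $B_e$ at one vertex and set $W_e:=\operatorname{pol}(PB_e)$. Since $P$ varies by at most $1/2$ on $e$, this is a smooth, positive, $C$-Lipschitz frame on $e$.

By induction on $j$, we construct a continuous positive frame $V$ on the $j$-skeleton that is $C$-Lipschitz on each cell. Choose it arbitrarily at the vertices. On each edge $e$, join the endpoint values of $W_e^\top V$ by a shortest geodesic in $SO(n)$. This settles $j=1$.

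Suppose that $V$ is given on the $j$-skeleton, with $1\le j<p$. For an oriented $(j+1)$-cell $e$, let
$$G_e:=W_e^\top V|_{\partial e},\qquad o(e):=[G_e]\in\pi_j(SO(n)).$$
Base points play no role, because $SO(n)$ is a connected group. The cochain $o$ is the usual obstruction cocycle [18, Part III]. Since the cube is contractible, $o=\delta a$ for some $j$-cochain $a$ with values in $\pi_j(SO(n))$.

**Step 1.** *For each integer coordinate $\chi$ of $\pi_j(SO(n))$, there is a real $j$-cochain $\beta$ with $\delta\beta=\chi\circ o$ and $|\beta|\le C$.*

Let $f\in\mathscr I$ correspond to $\chi$. For an oriented $j$-cell $e'$, define
$$\beta(e'):=\int_{e'}(V^*T_f-\alpha_f).$$
The forms $V^*\Gamma$ and $V^*\Omega$ are bounded by $C$, so $|\beta|\le C$. For a $(j+1)$-cell $e$, both $\alpha_f$ and $W_e^*T_f$ are primitives of $\omega_f$ on $e$. Therefore
$$\delta\beta(e)=\int_{\partial e}(V^*T_f-W_e^*T_f).$$

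Identify $\mathcal F|_e$ with $e\times SO(n)$ through $W_e$, and let $\operatorname{pr}$ be the projection onto $e$. The last integral is that of the closed form $T_f-\operatorname{pr}^*W_e^*T_f$ over the graph of $G_e$. This form restricts to $\tau_f$ on each fiber. Contracting $e$ to a point, we obtain
$$\delta\beta(e)=\int_{\partial e}G_e^*\tau_f=\chi(o(e)).$$

**Step 2.** *The cochain $a$ can be chosen with values in a finite set depending only on $n$ and $p$.*

The torsion component already takes values in a fixed finite group. For an integer coordinate $\chi$, the real cochain $\chi\circ a-\beta$ is closed, so it equals $\delta\eta$ for some real $(j-1)$-cochain $\eta$. Replace this coordinate of $a$ with
$$\chi\circ a-\delta\lfloor\eta\rfloor=\beta+\delta(\eta-\lfloor\eta\rfloor).$$
The left-hand side is integer-valued and has coboundary $\chi\circ o$. The right-hand side is bounded by $C+2j$. We do this for each coordinate.

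**Step 3.** *After a controlled modification, $V$ extends to the next skeleton.*

For every element of the finite set in Step 2, fix a Lipschitz map $([0,1]^j,\partial[0,1]^j)\to(SO(n),I)$ representing its negative. On each $j$-cell $e'$, multiply $V$ on the right by the map representing $-a(e')$. This leaves $V$ unchanged on the $(j-1)$-skeleton, and keeps it $C$-Lipschitz on each cell.

Pointwise multiplication in $SO(n)$ induces addition of homotopy classes. The new obstruction is thus $o-\delta a=0$. By Lemma 2.2, each new $G_e$ has a $C$-Lipschitz extension $\bar G_e$ to $e$. Setting $V:=W_e\bar G_e$ on $e$ completes the induction.

For $j=p$, the frame is continuous and $C$-Lipschitz on each unit cube. By convexity, it is $C$-Lipschitz on $[0,k]^p$. ∎

### 3.2 Parametric SVD

We can now prove the main result.

**Theorem 4.** *Fix $n,p\ge1$, and let $\theta=\theta(n,p)$ be as in Section 1.1. There are $c,C,\gamma_0>0$, depending only on $n$ and $p$, such that the following holds for every $s\in[1,2]$.*

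- *i) If $0<\gamma\le1$, every $A\in\mathscr A_s(\gamma)$ has a frame $V$ with*
$$\operatorname{Lip}(V)\le C\gamma^{-\max\{1,\theta/s\}}.$$
- *ii) If $0<\gamma\le\gamma_0$, there is a smooth family $A\in\mathscr A_s(\gamma)$ of $2n\times2n$ matrices all of whose frames satisfy*
$$\operatorname{Lip}(V)\ge c\gamma^{-\max\{1,\theta/s\}}.$$

*Proof.* **Step 1.** *Statement (ii) holds.*

If $s\ge\theta$, use (4), padded with zeros. If $s<\theta$, let $C_0$ satisfy $\|P^{(k)}\|_{(s)}\le C_0k^s$, and take
$$A=\gamma P^{(k)},\qquad k=\lfloor(C_0\gamma)^{-1/s}\rfloor.$$
For small $\gamma$, we have $A\in\mathscr A_s(\gamma)$ and $k\ge c\gamma^{-1/s}$. Theorem 1 gives the claim.

For (i), let $S$ and $K=\gamma^{1-2/s}$ be as in Lemma 2.1. It suffices to find a suitable frame for the leading projector $P$ of $S$. Note that $\operatorname{Lip}(P)\le C/\gamma$.

**Step 2.** *Statement (i) holds for $n\le2$.*

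If $n=1$, every smooth frame satisfies $V^\top dV=0$. If $p=1$, parallel transport gives a frame with the same property. In both cases $dV=(dP)V$, so $\operatorname{Lip}(V)\le C/\gamma$. If $n=2$ and $p\ge2$, Theorem 2 gives $\operatorname{Lip}(V)\le CK/\gamma=C\gamma^{-2/s}$.

From now on, $n\ge3$. In Steps 3 and 4, fix $f\in\mathscr I$ of degree $m$ and write $\omega=\omega_f$. Recall that $m\ge2$.

**Step 3.** *For all $x\in\Xi$ and $\rho>0$,*
$$\int_{\Xi\cap B(x,\rho)}|\omega|\le C\gamma^{-m}\rho^p\,(\rho^{-m}+K^m).\tag{8}$$

Let $g$ be the function of Lemma 3.2 for $S$, with $\gamma/2$ in place of $\gamma$. Since $M_1\le C$ and $b\le CK$,
$$|\nabla g(y)-\nabla g(y')|\le C(1+K|y-y'|).\tag{9}$$
Fix a set $\mathbf i$ of $2m$ coordinates, and let $\omega_{\mathbf i}$ be the corresponding coefficient of $\omega$. Let $R$ be a slice of the box $\{y\in\Xi:|y-x|_\infty\le\rho\}$, obtained by freezing the other coordinates.

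At a point of $R$, apply (3) to an orthonormal eigenbasis of $D^2(g|_R)$. Lemma 3.2(iii) gives
$$|\omega_{\mathbf i}|\le C\gamma^{-m}\sqrt{\det D^2(g|_R)}.$$
Since $g|_R$ is strictly convex, its gradient is injective. By (9), the image of this gradient has diameter at most $C(1+K\rho)$. The change of variables formula therefore yields
$$\int_R\det D^2(g|_R)\le C(1+K\rho)^{2m}.$$
By the Cauchy–Schwarz inequality,
$$\int_R|\omega_{\mathbf i}|\le C\gamma^{-m}\rho^m(1+K\rho)^m.$$
Integrating over the other $p-2m$ coordinates and summing over $\mathbf i$ proves (8).

**Step 4.** *The form $\omega$ has a smooth primitive $\alpha$ with*
$$\sup_\Xi|\alpha|\le C\big(\gamma^{-(2m-1)}+\gamma^{-2m/s}\big).\tag{10}$$

Following Iwaniec and Lutoborski [13], average the Poincaré primitive over its center:
$$\alpha(x):=\int_\Xi\int_0^1t^{2m-1}\,\iota_{x-z}\,\omega\big(z+t(x-z)\big)\,dt\,dz,$$
where $\iota$ denotes contraction. Then $d\alpha=\omega$. Substituting $u=1-t$ and $y=x+u(z-x)$ gives
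$$|\alpha(x)|\le C\int_\Xi|\omega(y)|\,|x-y|\int_{|x-y|/\sqrt p}^1u^{-p-1}\,du\,dy\le C\int_\Xi\frac{|\omega(y)|}{|x-y|^{p-1}}\,dy.$$
By (3), $|\omega|\le C\gamma^{-2m}$. Hence the region $|x-y|\le\gamma$ contributes at most $C\gamma^{1-2m}$.

Cover the rest by the shells $\rho/2<|x-y|\le\rho$, where $\rho=2^i\gamma\le2\sqrt p$ and $i\ge1$. By (8), they contribute at most
$$C\gamma^{-m}\sum_\rho\big(\rho^{1-m}+K^m\rho\big)\le C\big(\gamma^{1-2m}+(K/\gamma)^m\big).$$
Here the terms $\rho^{1-m}$ decrease geometrically because $m\ge2$. Since $K/\gamma=\gamma^{-2/s}$, this proves (10).

**Step 5.** *Statement (i) holds for $n\ge3$.*

If $p\le3$, the list $\mathscr I$ is empty, and Theorem 3 applies with $\Lambda=C/\gamma$. If $p\ge4$, observe that $2m\le\frac43(2m-1)$ for all $m\ge2$. By (10), Theorem 3 then applies with $\Lambda=C\gamma^{-\max\{1,4/(3s)\}}$. ∎

**Remark 1.** The second factor $U=A^*V$ of the truncated SVD satisfies $\operatorname{Lip}(U)\le1+\operatorname{Lip}(V)$. Thus (i) controls both factors in [1, Theorem 6]. Smoothness beyond $s=2$ cannot improve the exponent, since example (4) is affine.

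**Remark 2.** Taking $A=P/(1+L)$ and $s=1$ gives a statement without any gap. For $L\ge1$, every $L$-Lipschitz family of rank-$n$ projectors on $\Xi$ has a $CL^\theta$-Lipschitz frame. When $\theta>1$, Theorem 1 shows that this exponent is optimal.

### 3.3 Parametric POD

Let $L^2_H$ be the space of square-integrable $H$-valued random variables. For $X:\Xi\to L^2_H$, define $\|X\|_{(s)}$ using the norm of $L^2_H$. Let $\lambda_1^\xi\ge\lambda_2^\xi\ge\cdots$ be the eigenvalues of the uncentered covariance $B_\xi h=\mathbb E[\langle h,X_\xi\rangle X_\xi]$.

**Corollary 3.1.** *Let $s\in[1,2]$ and $0<\gamma\le1$. Suppose that $\|X\|_{(s)}\le1$ and $(\lambda_n^\xi)^{1/2}-(\lambda_{n+1}^\xi)^{1/2}\ge\gamma$ on $\Xi$. Then there are isometries $V(\xi):\mathbb R^n\to H$ with*
$$\mathbb E\|X_\xi-V(\xi)V(\xi)^*X_\xi\|^2=\sum_{i>n}\lambda_i^\xi\quad\forall\xi\in\Xi,\qquad\operatorname{Lip}(V)\le C\gamma^{-\max\{1,\theta/s\}}.$$
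*As $\gamma\to0$, this order is optimal already for Gaussian vectors in $\mathbb R^{2n}$.*

*Proof.* Define $A_\xi:L^2(\mathbb P)\to H$ by $A_\xi Z=\mathbb E[ZX_\xi]$. This operator depends linearly on $X_\xi$, and satisfies $\|A_\xi\|_{\rm HS}=\|X_\xi\|_{L^2_H}$ and $A_\xi A_\xi^*=B_\xi$. Hence $A\in\mathscr A_s(\gamma)$. Because of the gap, its frames are exactly the optimal POD bases, and Theorem 4(i) applies.

Conversely, take $A$ from Theorem 4(ii), with $\sqrt{2n}\,\gamma$ in place of $\gamma$. If $Z$ is standard Gaussian in $\mathbb R^{2n}$, then $X_\xi=A_\xi Z/\sqrt{2n}$ satisfies the hypotheses, and its optimal bases are the frames for $A$. ∎

## 4 Implications for deep learning surrogates

The surrogates in [1, Corollaries 4.1 and 4.2] use neural networks for the factors. Theorem 1 constrains the Lipschitz constants of such networks. The same example also constrains their architecture, however large the weights are. We use the sawtooth construction of Telgarsky [14] and a count of affine pieces.

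**Corollary 4.1.** *Assume $\theta>1$. Let $w\ge2$ and $\ell\ge1$ be integers, and put $k=w^\ell$.*

- *i) For every $\varepsilon>0$, the matrix $P^{(k)}$ is uniformly approximated within $\varepsilon$ by a ReLU network, with no rank constraint, having $\ell+1$ hidden layers and width at most $C(n,\varepsilon)\,w$.*
- *ii) Let $V:\Xi\to\mathbb R^{2n\times n}$ be a ReLU network with $\ell'$ hidden layers and width at most $w'$. If some map $U:\Xi\to\mathbb R^{2n\times n}$ satisfies $\|P^{(k)}_\xi-V(\xi)U(\xi)^\top\|<1$ for all $\xi$, then*
$$(w'+1)^{\ell'}\ge c\,w^{\theta\ell}.$$

*Proof.* (i) Let $z(t)=\operatorname{dist}(t,\mathbb Z)$, so that $z(wz(t))=z(wt)$. On $[0,2]$, the function $t\mapsto z(wt)$ is computed by one hidden layer with $4w$ neurons. By composition, $\ell$ hidden layers of width $8qw$ compute
$$z(k\xi_i),\qquad z(k\xi_i+1/4),\qquad i=1,\dots,q.$$
The map $t\mapsto(z(t),z(t+1/4))$ embeds $\mathbb R/\mathbb Z$ in the plane. Therefore $P^{(k)}$ is a continuous function of these $2q$ numbers, and this function does not depend on $k$. One further hidden layer, of width depending only on $n$ and $\varepsilon$, approximates it [19].

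(ii) As in Theorem 1, $P^{(k)}V$ has rank $n$ everywhere, so Lemma 3.1 applies. In dimension $q-1$, a set of $w'$ hyperplanes cuts a convex set into at most $(w'+1)^{q-1}$ pieces. Proceeding layer by layer, we divide $\partial\Xi_q$ into at most $2q(w'+1)^{(q-1)\ell'}$ polytopes on which $Z=E^\top V$ is affine.

We claim that each polytope contributes at most $C$ to the integral in Lemma 3.1. On $O(n)$, write $\tau=\sum_{\mathbf i}\tau_{\mathbf i}\,dR_{\mathbf i}$, where $\mathbf i$ runs over sets of $q-1$ matrix entries and the coefficients are bounded. By the area formula, the integral of $|\det D(\operatorname{pol}Z)_{\mathbf i}|$ over the polytope equals the integral, over $y\in[-1,1]^{q-1}$, of the number of regular preimages of $y$.

These preimages are isolated points of
$$\{x\in\mathbb R^{q-1}:\det Z(x)\ne0,\ (\operatorname{pol}Z(x))_{\mathbf i}=y\}.$$
As $y$ and the coefficients of $Z$ vary, these sets form one semialgebraic family. Their numbers of connected components are thus uniformly bounded [20, §9.3], which proves the claim. We conclude that $|\nu|k^q\le C(w'+1)^{(q-1)\ell'}$. ∎

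In particular, fix $\ell$ and let $w\to\infty$. A network of width $O(w)$ for $V$ then needs at least $\theta\ell$ hidden layers merely to improve uniformly on the zero surrogate. Statement (ii) also applies to POD. If $X_\xi=P^{(k)}_\xi Z$ with $Z$ standard Gaussian, then $\mathbb E|X_\xi-VV^\top X_\xi|^2<1$ implies its hypothesis with $U=P^{(k)}V$.

Fanaskov et al. [21] proposed learning a larger subspace in order to obtain a smoother target. The next result shows that no fixed number of extra columns restores a linear bound for the basis, once there are enough parameters.

**Proposition 4.1.** *Let $n\ge2$, $r\ge1$, $d=4\lfloor r/2\rfloor+4$ and $p\ge d$. For every integer $k\ge1$, there is a smooth $Ck$-Lipschitz family $P$ of rank-$n$ projectors with the following property. If $V$ has $n+r$ orthonormal columns whose span contains the range of $P$ at every $\xi$, then*
$$\operatorname{Lip}(V)\ge ck^{d/(d-1)}-Ck.$$
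*Here the constants and the ambient dimension depend only on $n$ and $r$.*

*Proof.* We may assume that $p=d$ and that $V$ is Lipschitz. On the torus $\mathbb R^d/\mathbb Z^d$, take an oriented plane bundle with Euler class $u=\sum_i[dx_{2i-1}\wedge dx_{2i}]$, and add a trivial bundle of rank $n-2$. Realize the sum by a smooth periodic projector $\hat P$ in some $\mathbb R^N$, and put $P_\xi=\hat P(k\xi)$.

On the Grassmannian of rank-$n$ projectors in $\mathbb R^N$, let $\omega$ be a closed form representing the degree-$d$ part of the inverse total Pontryagin class of the tautological bundle. Our bundle has total Pontryagin class $1+u^2$. Hence $\hat P^*\omega$ represents $\pm u^{d/2}$, and
$$\int_\Xi P^*\omega=\pm(d/2)!\,k^d.$$

Let $\mathcal M$ be the compact manifold of matrices $Y\in\mathbb R^{N\times(n+r)}$ for which $YY^\top$ is a rank-$n$ projector. Over $\mathcal M$, the map $Y^\top$ embeds the tautological bundle in $\mathbb R^{n+r}$, with a complement of rank $r<d/2$. This complement has no Pontryagin class in degree $d$. By the Whitney product formula, the pull-back of $\omega$ to $\mathcal M$ therefore has a smooth primitive $\eta$.

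The map $Y=PV$ takes values in $\mathcal M$ and satisfies $YY^\top=P$. By Stokes' theorem,
$$(d/2)!\,k^d=\Big|\int_{\partial\Xi}Y^*\eta\Big|\le C\operatorname{Lip}(Y)^{d-1}\le C\big(k+\operatorname{Lip}(V)\big)^{d-1}.\qquad∎$$

## 5 Conclusions

For real families on a cube, we found the worst-case Lipschitz order of the bases whose continuity was established in [1]. The bases retain the rate $\gamma^{-1}$ of the subspace exactly when the Hölder order of the family reaches the threshold $\theta\in\{1,4/3,2\}$. Below the threshold, the loss is topological and persists for approximate factorizations. The same obstruction forces factorized ReLU surrogates to be larger than networks approximating the matrix itself.

Two questions remain. We have not optimized the dependence of the constants on $n$ and $p$, which is explicit only in Theorem 2. Also, Proposition 4.1 is only a lower bound, and we have not determined the optimal exponent when extra columns are allowed.

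## Appendix A. Proofs of Section 2

**Proof of Lemma 2.1.** On $H=H_2\oplus H_1$, consider
$$J_\xi=\begin{bmatrix}0&A_\xi\\A_\xi^*&0\end{bmatrix}.$$
This family has $\|J\|_{(s)}\le1$ and gap at least $\gamma$. Its leading eigenvalues are $\sigma_1,\dots,\sigma_n\ge\gamma$. The corresponding eigenvectors are $(v_i,u_i)/\sqrt2$, where $u_i,v_i$ are singular vectors with $Au_i=\sigma_iv_i$. Let $\Pi$ be the leading projector of $J$. The $H_2$-component of any frame for $\Pi$, multiplied by $\sqrt2$, is a frame for $A$. Applying (1) along finely subdivided segments gives $\operatorname{Lip}(\Pi)\le2/\gamma$.

Let $h$ be the reciprocal of a positive integer. Take a smooth partition of unity $\zeta_z$, indexed by $z\in\Xi\cap h\mathbb Z^p$, supported in $|\xi-z|_\infty\le h$ and with $|D^i\zeta_z|\le Ch^{-i}$ for $i\le2$. Let $L_z$ be the first-order Taylor polynomial of $J$ at $z$, or the constant $J_z$ if $s=1$. Put $\tilde J=\sum_z\zeta_zL_z$.

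On the support of $\zeta_z$, we have $\|L_z-J\|\le Ch^s$. Where the supports of $\zeta_z$ and $\zeta_{z'}$ meet,
$$\|L_z-L_{z'}\|\le Ch^s,\qquad\|DL_z-DL_{z'}\|\le Ch^{s-1}.$$
Writing $\tilde J=L_{z'}+\sum_z\zeta_z(L_z-L_{z'})$ and differentiating, we obtain
$$\|\tilde J-J\|\le Ch^s,\qquad\|D\tilde J\|\le C,\qquad\|D^2\tilde J\|\le Ch^{s-2}.$$
Choose $h$ comparable to $\gamma^{1/s}$ and small enough that $\|\tilde J-J\|\le\gamma/16$. Then $h^{s-2}\le CK$.

The family $\tilde J$ is a combination of finitely many compact operators with bounded coefficients. Hence there is an orthogonal projector $R$, of finite rank larger than $n$, such that $S=R\tilde JR$ satisfies $\|S-J\|\le\gamma/8$ on $\Xi$. Compression preserves the derivative bounds. The gap of $S$ is at least $3\gamma/4$, and its leading eigenvalues are positive. Its leading subspace therefore lies in the range of $R$, and we regard $S$ as a matrix on that range.

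Finally, let $W$ be a Lipschitz frame for the leading projector of $S$. By (1), $\sigma_n(\Pi W)\ge3/4$. Thus $\operatorname{pol}(\Pi W)$ is a frame for $\Pi$. By (2), its Lipschitz constant is at most $C(\gamma^{-1}+\operatorname{Lip}(W))$. ∎

**Proof of Lemma 2.2.** By the Arzelà–Ascoli theorem, the set of null-homotopic $L$-Lipschitz maps $\partial e\to SO(n)$ contains a finite $1/4$-net $G_1,\dots,G_M$ for the supremum norm. Extend each $G_i$ to a continuous map $e\to SO(n)$. Approximate this extension within $1/4$ by a smooth matrix-valued map $Z_i$.

Given $G$ in the set, choose $i$ with $\sup\|G-G_i\|\le1/4$. Extend $\Delta=G-Z_i$ from $\partial e$ to $e$ by
$$\Delta\big(x_c+t(x-x_c)\big)=t\,\Delta(x),\qquad x\in\partial e,\quad0\le t\le1,$$
where $x_c$ is the center of $e$. Then $\|\Delta\|\le1/2$. Since there are finitely many $Z_i$, the Lipschitz constant of $Z_i+\Delta$ is bounded in terms of $L$, $j$ and $n$. This matrix equals $G$ on $\partial e$ and stays within $3/4$ of $SO(n)$. By (2), $\operatorname{pol}(Z_i+\Delta)$ is the required extension. ∎
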